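# A Short Proof of a Corrected Error Bound for Two-Sided Sketching in the Tensor Train Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided sketching computes a tensor train (TT) approximation without any large singular value decomposition. Yu, Pan, Jian and Cai recently stated a mean squared error bound for such an algorithm, TT-subSKETCH. We show that the bound is false in the stated generality, so it cannot be proved at full strength. We then give an elementary proof for the same algorithm, with the same constants and in the stronger Frobenius norm, under two hypotheses: at least one power iteration is made, and the unfoldings are large relative to the sketches. Neither hypothesis can be dropped. The only random matrix fact in the proof is the law of the distance from a Gaussian vector to a subspace.

**Key words.** tensor train, two-sided sketching, subspace iteration, error bound

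## 1. Introduction

Large multiway arrays are often close to tensors of low rank, and the TT format of Oseledets [10] stores such a tensor as a chain of small cores. The classical way to compute the cores is a sequence of singular value decompositions (SVDs). Randomized matrix methods make these steps cheaper. Halko et al. [6] analyzed the randomized SVD, and Tropp et al. [13] analyzed reconstruction from two sketches. Epperly and Webber [3] obtained sharp Frobenius bounds for both.

These methods have been carried over to tensors. Huber et al. [8] randomized the TT-SVD. Kressner et al. [9] and Bucci and Verzella [1] treated streaming approximation in the TT and tree formats. Hashemi and Nakatsukasa [7] bounded the error of a sequential Tucker sketch, using products of factors over the modes.

Power iteration helps when singular values decay slowly. It was studied by Rokhlin et al. [11] and Gu [5], and Dong et al. [2] combined it with two-sided sketching. Yu et al. [15] applied this combination to the TT format. Their main result, [15, Theorem 3.2], bounds the mean squared error of the resulting algorithm. Their argument, the only one we know of, uses spectral estimates for a Gaussian matrix and its pseudoinverse, and the power scheme bound [6, Corollary 10.10].

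That theorem is false as stated, and this paper proves a corrected version. The proof needs none of the spectral estimates just listed. We split the error into two sums. The terms of the first are orthogonal, as in [10], and those of the second are martingale differences. Both sums can therefore be evaluated term by term in the Frobenius norm. The separate statement on noisy sketches, [15, Theorem 3.3], is not considered here.

Section 2 recalls the algorithm and the claimed bound. Section 3 proves the corrected theorem, followed by a supplementary result for the remaining parameters. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Background

### 2.1. Notations and basic operations

For a matrix $A$, we write $\sigma_i(A)$ for its singular values, $A^\dagger$ for its pseudoinverse, and $\tau_{r+1}^2(A)=\sum_{i>r}\sigma_i^2(A)$ for its tail energy. A Gaussian matrix has independent standard normal entries. If $G$ is Gaussian and $S,T$ are fixed, expanding the square gives

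$$\mathbb E\|SGT\|_F^2=\|S\|_F^2\|T\|_F^2. \tag{2.1}$$

The $k$-th unfolding $T_{[k]}$ of $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_d}$ has size $(n_1\cdots n_k)\times(n_{k+1}\cdots n_d)$. As in [15, (3.11)], we put $\|\mathcal T\|_2=\|T_{[1]}\|_2$. The other common meaning of "spectral norm" is

$$\|\mathcal T\|_\sigma=\max_{\|x_1\|=\cdots=\|x_d\|=1}\langle\mathcal T,x_1\otimes\cdots\otimes x_d\rangle .$$

We have $\|\mathcal T\|_\sigma\le\|T_{[k]}\|_2\le\|\mathcal T\|_F$, so a Frobenius bound covers both meanings.

### 2.2. TT-subSKETCH

The matrix step of [15], called sub-SKETCH, takes a matrix $A$, a rank $r\ge1$, a sketch size $l\ge r+2$, and integers $p,q\ge0$.

1. Draw independent Gaussian matrices $\Omega$ with $r+p$ columns and $\Psi$ with $l$ rows.
2. Orthonormalize $A\Omega$. Then, $q$ times, multiply by $A^\top$ and by $A$, orthonormalizing after each product. Each orthonormalization is an unpivoted QR factorization.
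3. Let $Q$ consist of the first $r$ columns of the result, and put $X=(\Psi Q)^\dagger\Psi A$.

Let $\Omega'$ consist of the first $r$ columns of $\Omega$. A product of upper triangular matrices is upper triangular, so

$$\operatorname{range}\big((AA^\top)^qA\Omega'\big)\subseteq\operatorname{range}(Q). \tag{2.2}$$

If $\operatorname{rank}A\ge r$, equality holds almost surely. Thus the $p$ extra columns have no effect.

TT-subSKETCH starts from $A^{(1)}=A_{[1]}$ and $r_0=1$. For $k=1,\dots,d-1$ it applies sub-SKETCH to $A^{(k)}\in\mathbb R^{r_{k-1}n_k\times n_{k+1}\cdots n_d}$, with parameters $r_k,l_k$ and fresh Gaussian matrices. The factor $Q_k$ is reshaped into the $k$-th core, and $X_k$ is reshaped into $A^{(k+1)}$. The last core of the output $\hat{\mathcal A}$ is $X_{d-1}$.

### 2.3. The claimed bound

Write the smaller dimension of $A$ as $r+m$, where $m\ge0$. Put $\theta=1/(2q+1)$ and

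$$a=\sqrt{\frac r{l-r-1}},\qquad b=\frac{el}{l-r},\qquad c=\frac{e\sqrt{lm}}{l-r},$$

$$\alpha=1+(b+c)^2,\qquad \beta=(1+a+c)^{2\theta}.$$

A subscript $k$ refers to step $k$. In particular, $m_k=\min(r_{k-1}n_k,\,n_{k+1}\cdots n_d)-r_k$. Theorem 3.2 of [15] claims that

$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_2^2\le\sum_{k=1}^{d-1}\alpha_k\beta_k\,\mathbb E\,\sigma_{r_k+1}^2(A^{(k)}). \tag{2.3}$$

We have made two clerical corrections here. First, $A^{(k)}$ is random for $k\ge2$, so the right side needs an expectation. Second, [15] prints $\min(r_kn_{k+1},n_{k+2}\cdots n_d)-r_k$ in place of $m_k$. This uses the size of $A^{(k+1)}$ and equals $1-r_{d-1}$ at the last step. Example 4.1 refutes the claim with either indexing.

## 3. Error analysis of two-sided sketching for TT approximation

We begin with one matrix step. Put

$$R=(I-QQ^\top)A,\qquad N=X-Q^\top A,\qquad\text{so that}\qquad A-QX=R-QN.$$

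Part (i) below is known [13], [3, Theorem 2.1], and we include its short proof. Part (ii) uses the splitting of $\Omega$ and the power inequality from [6]. Gu [5] gave related bounds that also allow no oversampling.

**Theorem 3.1** (Average Frobenius error of sub-SKETCH).

(i) $\mathbb E[N\mid\Omega]=0$ *and* $\mathbb E\|N\|_F^2=a^2\,\mathbb E\|R\|_F^2$.

(ii) *If $q\ge1$, then* $\mathbb E\|R\|_F^2\le\tau_{r+1}^2(A)+r(64rm)^\theta\sigma_{r+1}^2(A)$.

*Proof.* (i) Fix $\Omega$. Almost surely $(\Psi Q)^\dagger\Psi Q=I$, so $N=(\Psi Q)^\dagger\Psi R$. The matrices $\Psi Q$ and $\Psi R$ are independent because $Q^\top R=0$. Hence $N$ has mean zero. Its mean square is $a^2\|R\|_F^2$ by (2.1) and Lemma A.1(i).

(ii) Write a thin SVD as $A=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$, where $\Sigma_1$ holds the $r$ largest singular values. Put $\sigma=\sigma_{r+1}(A)$, $t=2q+1$ and $\Omega_i=V_i^\top\Omega'$. Then $\Omega_1$ and $\Omega_2$ are independent Gaussian matrices of sizes $r\times r$ and $m\times r$.

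Let $z$ be a unit vector with $Q^\top z=0$. By (2.2),

$$z^\top U_1\Sigma_1^t=-z^\top U_2\Sigma_2^t\,\Omega_2\Omega_1^{-1}.$$

For a nonnegative diagonal matrix $\Sigma$ and $\|w\|\le1$, Hölder's inequality gives

$$\|\Sigma w\|\le\|\Sigma^tw\|^{\theta}. \tag{3.1}$$

Taking $w=U_1^\top z$ and maximizing over $z$, we obtain

$$\|(I-QQ^\top)U_1\Sigma_1\|_2\le\sigma\|\Omega_2\Omega_1^{-1}\|_F^\theta .$$

The matrix on the left has $r$ columns, and $V_1^\top V_2=0$. Therefore

$$\|R\|_F^2\le r\sigma^2\|\Omega_2\Omega_1^{-1}\|_F^{2\theta}+\|\Sigma_2\|_F^2 .$$

Since $3\theta\le1$, Jensen's inequality and Lemma A.1(ii) give $\mathbb E\|\Omega_2\Omega_1^{-1}\|_F^{2\theta}\le(64rm)^\theta$. ∎

### 3.1. Subspace power iteration for TT approximation

We now prove the corrected theorem.

**Theorem 3.2.** *Let $\hat{\mathcal A}$ be the output of TT-subSKETCH with $q\ge1$. Then*

$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\le2\sum_{k=1}^{d-1}(1+a_k^2)\,\mathbb E\Big[\tau_{r_k+1}^2(A^{(k)})+r_k(64r_km_k)^\theta\sigma_{r_k+1}^2(A^{(k)})\Big]. \tag{3.2}$$

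*If also $m_k\ge l_k^{2q+2}$ for every $k$, then (2.3) holds, even with the Frobenius norm on the left.*

*Proof.* We suppress reshaping from the notation. Let $L_0$ be the identity. For $M\in\mathbb R^{r_k\times n_{k+1}\cdots n_d}$, let $L_k(M)=L_{k-1}(Q_kM)$, so that $L_k$ attaches the first $k$ cores to $M$. Each $L_k$ preserves the Frobenius inner product. Since $\mathcal A=L_0(A^{(1)})$ and $\hat{\mathcal A}=L_{d-1}(X_{d-1})$, telescoping gives

$$\mathcal A-\hat{\mathcal A}=\sum_kL_{k-1}(A^{(k)}-Q_kX_k)=\sum_kL_{k-1}(R_k)-\sum_kL_k(N_k). \tag{3.3}$$

The terms $L_{k-1}(R_k)$ are mutually orthogonal. Indeed, every later term has the form $L_{k-1}(Q_kM)$, and $Q_k^\top R_k=0$.

The terms $L_k(N_k)$ are orthogonal in expectation. Condition on the first $k-1$ steps and on the matrix $\Omega$ of step $k$. This fixes $L_k$ and all earlier terms, while $N_k$ has mean zero by Theorem 3.1(i). All second moments are finite, because the same result gives $\mathbb E\|X_k\|_F^2\le(1+a_k^2)\mathbb E\|A^{(k)}\|_F^2$.

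Using $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ in (3.3), we conclude that

$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\le2\sum_k\mathbb E\big(\|R_k\|_F^2+\|N_k\|_F^2\big)=2\sum_k(1+a_k^2)\,\mathbb E\|R_k\|_F^2 .$$

Theorem 3.1(ii), applied conditionally on $A^{(k)}$, now gives (3.2).

It remains to compare constants. Drop the index $k$ and assume $m\ge l^{2q+2}$. Then $m\ge l^4\ge8r^2$, so $r(64rm)^\theta\le4r(rm)^{1/3}\le m$. Also $\tau_{r+1}^2\le m\sigma_{r+1}^2$. Each step therefore contributes to (3.2) at most

$$4(1+a^2)\,m\,\mathbb E\sigma_{r+1}^2. \tag{3.4}$$

Put $h=l-r\ge2$, so that $1+a^2=(l-1)/(h-1)$ and $h^2\le\frac43(h^2-1)\le\frac43l(h-1)$. Since $c^2\ge m/l\ge l^{2q+1}$, we have $\beta\ge c^{2\theta}\ge l$. Hence

$$\alpha\beta\ge c^2l=\frac{e^2l^2m}{h^2}\ge\frac{3e^2}4\cdot\frac{lm}{h-1}\ge4(1+a^2)m. \qquad ∎$$

*Remark.* The size condition is restrictive, but Example 4.2 shows that its exponent cannot be lowered. The bound (3.2) has no size condition.

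### 3.2. A variant for the remaining parameters

This subsection is not needed for Theorem 3.2. It recovers the constants $\alpha_k\beta_k$ for all sizes and all $q\ge0$. The price is a change in step 3, the weaker norm $\|\cdot\|_\sigma$, and a factor $d-1$.

Following Rokhlin et al. [11], let $Q$ consist of the $r$ leading left singular vectors of $Y=(AA^\top)^qA\Omega$. They can be computed from the QR factors of step 2, with no further access to $A$.

**Theorem 3.3.** *With this choice of each $Q_k$, and with $r_k+p\ge l_k$ for every $k$,*

$$\big(\mathbb E\|\mathcal A-\hat{\mathcal A}\|_\sigma^2\big)^{1/2}\le\sum_{k=1}^{d-1}\big(\alpha_k\beta_k\,\mathbb E\,\sigma_{r_k+1}^2(A^{(k)})\big)^{1/2}.$$

*In particular, $\mathbb E\|\mathcal A-\hat{\mathcal A}\|_\sigma^2$ is at most $d-1$ times the right side of (2.3).*

*Proof.* The $k$-th unfolding of $L_{k-1}(A^{(k)}-Q_kX_k)$ has the same spectral norm as $A^{(k)}-Q_kX_k$. By (3.3) and Minkowski's inequality, it suffices to prove $\mathbb E\|A-QX\|_2^2\le\alpha\beta\sigma^2$ for one step. We keep the notation of Theorem 3.1, except that $\Omega_i=V_i^\top\Omega$ now has $r+p$ columns.

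Put $\Pi=QQ^\top$ and $\eta=\sigma^t\|\Omega_2\|_2$. In $Y=U_1\Sigma_1^t\Omega_1+U_2\Sigma_2^t\Omega_2$, the first term has rank at most $r$ and the second has norm at most $\eta$. Hence $\|Y^\top(I-\Pi)\|_2=\sigma_{r+1}(Y)\le\eta$.

Let $z$ be a unit vector with $\Pi z=0$, and put $z_1=U_1U_1^\top z$ and $z_2=z-z_1$. Since $\Pi$ commutes with $YY^\top$ and $\Pi z_1=-\Pi z_2$,

$$\|Y^\top z_1\|^2=\|Y^\top(I-\Pi)z_1\|^2+\|Y^\top\Pi z_2\|^2\le\eta^2\|z_1\|^2+\|Y^\top z_2\|^2\le\eta^2 .$$

As $Y^\top z_1=\Omega_1^\top\Sigma_1^tU_1^\top z$, it follows that $\|\Sigma_1^tU_1^\top z\|\le\eta\|\Omega_1^\dagger\|_2$. Also $\|\Sigma_2^tU_2^\top z\|\le\sigma^t$. Applying (3.1) to $\operatorname{diag}(\Sigma_1,\Sigma_2)$ gives

$$\|R\|_2^2\le\sigma^2\big(1+\|\Omega_1^\dagger\|_2^2\|\Omega_2\|_2^2\big)^\theta .$$

The quantity $\alpha$ decreases in $l$, and $r+p\ge l$. Jensen's inequality and Lemma A.2 therefore give $\mathbb E\|R\|_2^2\le\alpha^\theta\sigma^2$.

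If $\sigma=0$, then $R=0$. Otherwise $\operatorname{range}Q\subseteq\operatorname{range}A$ almost surely, so $\operatorname{rank}R\le m$. In both cases $\|R\|_F\le\sqrt m\|R\|_2$. We apply Lemmas A.1(i) and A.2 and Minkowski's inequality to $N=(\Psi Q)^\dagger\Psi R$ and obtain $\mathbb E[\|N\|_2^2\mid\Omega]\le(a+c)^2\|R\|_2^2$.

Put $\gamma=1+(a+c)^2$. Then $\gamma\le\alpha$, because $a^2\le2l/(l-r)\le b^2$. Since $R$ and $QN$ have orthogonal ranges,

$$\mathbb E\|A-QX\|_2^2\le\gamma\alpha^\theta\sigma^2\le\alpha\gamma^\theta\sigma^2\le\alpha\beta\sigma^2. \qquad ∎$$

## 4. Counterexamples

The argument in [15] applies [6, Corollary 10.10] with oversampling $l-r$, although by (2.2) the basis $Q$ has none. The first example exploits this. It uses a spectrum with two levels, as in the worst-case analysis of Witten and Candès [14].

**Example 4.1** (Neither hypothesis can be dropped). Let $d=2$, $r=1$ and $A=\operatorname{diag}(s,1,\dots,1)\in\mathbb R^{n\times n}$, with $s\ge1$ and $n\ge2$. Here $\|\cdot\|_2=\|\cdot\|_\sigma$, and the right side of (2.3) is $\alpha\beta$.

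By (2.2), $Q$ is proportional to $(s^tg_1,g_2,\dots,g_n)^\top$, where $g$ is Gaussian and $t=2q+1$. With $S=g_2^2+\dots+g_n^2$,

$$\mathbb E\|A-QX\|_2^2\ge\mathbb E\|Re_1\|^2=\mathbb E\frac{s^2S}{s^{2t}g_1^2+S}\ge\frac{s^2}2\,\mathbb P(S\ge s^{2t}g_1^2).$$

- Let $q=0$. The probability is at least $\mathbb P(|g_2|\ge s|g_1|)=\frac2\pi\arctan\frac1s\ge\frac1{2s}$. The mean squared error is thus at least $s/4$, while $\alpha\beta$ does not depend on $s$. So (2.3) fails for large $s$, whatever $n$, $l$ and $p$ are.
- Fix $q\ge1$, take $l=n=s^{2t}$, and let $n\to\infty$. The probability tends to $\mathbb P(|g_1|\le1)>2/3$. The mean squared error eventually exceeds $n^\theta/3$, while $\alpha\beta$ stays bounded.

The indexing printed in [15] replaces $c$ by $0$ here, which only lowers the right side. Appending a zero row to $A$ also refutes the matrix statement [15, Theorem 3.1].

The argument in [15] also equates the spectral norms of different reshapings of one array. The second example shows the effect of this step.

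**Example 4.2** (The exponent $2q+2$ is sharp). Let $\mathcal A=e_1\otimes I_n\in\mathbb R^{n\times n\times n}$, with target ranks $(1,r)$, $l_2=l$ and $m=n-r>0$. The first step is exact and gives $A^{(2)}=\pm I_n$. The first unfolding of the error has a single nonzero row, so its spectral and Frobenius norms agree. Since $\|R_2\|_F^2=m$, Theorem 3.1(i) gives

$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_2^2=(1+a^2)m,$$

where $a$, like the constants below, refers to the second step. Thus the coefficient in (3.4) is optimal up to the factor 4.

The right side of (2.3) is $\alpha\beta$. Suppose that $m\ge l\ge2r$. Then $a\le\sqrt2$, $b\le2e$ and $c\le2e\sqrt{m/l}$, which gives $\alpha\beta\le(120m/l)^{1+\theta}$. So (2.3) forces $m\le(120m/l)^{1+\theta}$, that is,

$$m\ge(l/120)^{2q+2}.$$

## 5. Conclusion

The error bound of [15] fails without power iteration, and it can fail when the sketches are too large relative to the unfoldings. For $q\ge1$ and $m_k\ge l_k^{2q+2}$ it holds for the unchanged algorithm, even in the Frobenius norm. The proof consists of two orthogonality relations and an elementary Gaussian computation. We have not determined the best size condition in the weaker norm $\|\cdot\|_\sigma$, or whether the factor $d-1$ in Theorem 3.3 is needed.

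## Appendix A. Technical lemmas

The first lemma is all that Theorems 3.1 and 3.2 require. Part (i) is classical. Part (ii) tests the inverse on a Gaussian vector, a device of Sankar et al. [12].

**Lemma A.1.** *Let $G\in\mathbb R^{l\times r}$ and $H\in\mathbb R^{m\times r}$ be independent Gaussian matrices.*

(i) *If $l\ge r+2$, then* $\mathbb E\|G^\dagger\|_F^2=r/(l-r-1)$.

(ii) *If $l=r$, then* $\mathbb E\|HG^{-1}\|_F^{2/3}\le4(rm)^{1/3}$.

*Proof.* The first row of $G^\dagger$ lies in the range of $G$, has inner product 1 with the first column, and is orthogonal to the other columns. Its length is therefore the reciprocal of the distance from the first column to the span of the others. By rotation invariance, $\|v^\top G^\dagger\|^{-2}\sim\chi^2_{l-r+1}$ for every unit vector $v$. Since $\mathbb E[1/\chi_j^2]=1/(j-2)$ for $j\ge3$, summing over the rows proves (i).

For (ii), let $g\in\mathbb R^r$ and $\xi\in\mathbb R$ be Gaussian, independent of each other and of $G$. Given $g$, the length $\|g^\top G^{-1}\|$ has the law of $\|g\|/|\xi|$. Given $G$, its square has the law of $\|G^{-1}\|_F^2\sum_i\lambda_ig_i^2$, with weights $\lambda_i\ge0$ that sum to 1. Concavity of the cube root gives

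$$\mathbb E\|G^{-1}\|_F^{2/3}\;\mathbb E|\xi|^{2/3}\le\mathbb E\|g^\top G^{-1}\|^{2/3}\le r^{1/3}\,\mathbb E|\xi|^{-2/3}.$$

Moreover, $\mathbb E|\xi|^{-2/3}/\mathbb E|\xi|^{2/3}=2^{-2/3}\Gamma(\tfrac16)/\Gamma(\tfrac56)<4$. Finally, (2.1) and Jensen's inequality give $\mathbb E[\|HG^{-1}\|_F^{2/3}\mid G]\le m^{1/3}\|G^{-1}\|_F^{2/3}$. ∎

The second lemma is used only for Theorem 3.3.

**Lemma A.2.** *Let $G\in\mathbb R^{l\times r}$ be Gaussian.*

(i) *For fixed $S$ and $T$,* $\mathbb E\|SGT\|_2^2\le(\|S\|_2\|T\|_F+\|S\|_F\|T\|_2)^2$.

(ii) *If $h=l-r\ge2$, then* $\mathbb E\|G^\dagger\|_2^2\le e^2l/h^2$.

*Proof.* Part (i) is the squared Chevet inequality [4, Appendix B]. For $r=1$, part (ii) follows from Lemma A.1(i). For $r\ge2$, [6, Proposition A.3] states that, for all $u>0$,

$$\mathbb P(\|G^\dagger\|_2\ge u)\le\frac1{\sqrt{2\pi(h+1)}}\Big(\frac{e\sqrt l}{(h+1)u}\Big)^{h+1}.$$

Write the right side as $(K/u)^{h+1}$. Integrating the tail gives

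$$\mathbb E\|G^\dagger\|_2^2\le K^2\,\frac{h+1}{h-1}=\big(2\pi(h+1)\big)^{-1/(h+1)}\frac{e^2l}{h^2-1}.$$

This is at most $e^2l/h^2$, because $\big(h^2/(h^2-1)\big)^{h+1}\le e^{1/(h-1)}\le2\pi(h+1)$. ∎
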